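\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bA}{\mathsf{A}}
\newcommand{\bB}{\mathsf{B}}
\newcommand{\bC}{\mathsf{C}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{On the Competitive Ratio of Convex Body Chasing\\ with a Finite Menu}
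\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adversarial convex body chasing, an Opponent requests bodies from a finite, publicly known menu by walking on a graph.
We ask how much this restriction improves the Player's competitive ratio when the cost is a norm, movement is unconstrained, and the menu does not change with time.
For every fixed menu size $m\ge 3$, the best dimension-free ratio over a horizon $T$ is $T^{1/(\log^* T+O(1))}$, where $\log^*$ is the iterated logarithm.
This holds both for Euclidean spaces and for arbitrary normed spaces.
Every fixed graph either has a bounded ratio or has this same growth rate, and a condition on its cycles decides which.
Without a bound on the horizon, the menu is worth at most two dimensions: menus of three bodies already force a ratio of order $d$ in every $d$-dimensional normed space.
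\end{abstract}

\section{Introduction}

In the convex body chasing (CBC) problem of Friedman and Linial~\cite{FL}, a Player must move into each of $T$ convex sets as they are revealed.
Its total movement is compared with that of the best trajectory in hindsight, and the worst-case quotient is the competitive ratio.
A ratio depending only on the dimension $d$ was first obtained for all $d$ in~\cite{BLLS}.
It was reduced to $O(\min\{d,\sqrt{d\log T}\})$ in Euclidean space~\cite{AGTG,Sellke}, and to $d$ in every norm~\cite{Sellke}.
Christianson~\cite{Chr}, building on~\cite{BCR}, recently proved a matching $\Omega(d)$ lower bound in every norm.

These guarantees say little when $d$ is large.
A ratio of $2T$ is trivially achievable in any dimension, while the faces of a cube force $\Omega(T)$ in $\ell_\infty$ and $\Omega(\sqrt T)$ in Euclidean space~\cite{FL,BKLLS}.
Better dimension-free bounds thus require a restriction on the requests, for example on their shape~\cite{AGG}.
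Partly for this reason, Guan, Pan, Shishika and Tsiotras~\cite{GPST} introduced the \emph{adversarial} CBC (aCBC) game.
They made the bodies come from a finite, known collection, from which an Opponent selects by walking on a graph.
They also replaced the competitive ratio by the min-max total cost.

In this work, we keep their Opponent and return to the competitive ratio.
A min-max strategy may spend its whole worst-case budget on a play that was cheap in hindsight, so the value of the game does not tell us what a finite menu is worth on each individual play.
We show that, for norm costs, unconstrained movement and $m\ge3$ fixed bodies, the optimal dimension-free ratio $\rho$ satisfies
\begin{equation}\label{eqn:headline}
\frac{\log T}{\log \rho}=\log^*T-\log^*m+O(1)
\end{equation}
for large $T$, uniformly in $m\le T$.
For a fixed menu size, the ratio therefore grows more slowly than every power of $T$, yet faster than, say, $T^{1/\log\log T}$.

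We make three contributions in this setting:
(i) we prove~\eqref{eqn:headline}, with a deterministic algorithm for every norm and a matching lower bound in Euclidean space;
(ii) we determine which graphs admit a ratio independent of both the dimension and the horizon, and show that all other graphs have ratio $T^{1/(\log^*T+O(1))}$;
and (iii) we show that, given enough time, three known bodies in dimension $d+2$ are as hard to chase as arbitrary bodies in dimension $d$. This strengthens the lower bound of~\cite{Chr} to menus of size three.

Section~\ref{sec:formulation} defines the problem and relates it to earlier work on finite request sets.
Section~\ref{sec:ratios} states the main theorems.
Section~\ref{sec:algorithm} gives the Player's algorithm, Section~\ref{sec:hard} gives the Opponent's constructions, and Section~\ref{sec:conclusion} lists some remaining questions.
The proofs are in the appendices.

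\section{Problem Formulation}\label{sec:formulation}

Let $Y$ be a finite-dimensional real normed space, and let $\G=(\V,\mathcal E)$ be a finite directed graph, possibly with self-loops.
An \emph{instance} on $\G$ in $Y$ consists of a compact convex state space $\X\subset Y$, an initial state $\x_0\in\X$, and a body $\Q^{(i)}\subseteq\X$ for each node $i\in\V$.
We call the collection of bodies the \emph{menu}.

\begin{assumption}\label{assmp:menu}
Each $\Q^{(i)}$ is compact, convex and solid (it has nonempty interior), and it does not depend on time.
Both agents know the graph, the instance and the horizon $T$ in advance.
\end{assumption}

\begin{assumption}\label{assmp:cost}
The Player can move between any two points $\x,\y\in\X$ in one step, at cost $\norm{\x-\y}$.
\end{assumption}

These assumptions are in force throughout.
The model of~\cite{GPST} also allows other costs, reachability constraints and time-dependent bodies.
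If the bodies may change freely with time, then two nodes already reproduce the classical cube example.
Our algorithm does apply to time-dependent bodies, provided that $m$ bounds the number of distinct bodies in a play.

The Opponent reveals a walk $w=(i_1,\ldots,i_\tau)$ in $\G$, with any initial node and any length $\tau\le T$.
A \emph{strategy} of the Player selects $\x_t\in\Q^{(i_t)}$ as a function of $i_1,\ldots,i_t$.
Its cost is the length
\[
L(\x)=\sum_{t=1}^{\tau}\norm{\x_t-\x_{t-1}}.
\]
We write $\opt(w)$ for the least length of a trajectory from $\x_0$ that serves $w$.

\begin{definition}[competitive ratio]
A strategy is $\rho$-competitive if $L(\x)\le\rho\,\opt(w)$ for every walk $w$ of length at most $T$.
The ratio of an instance is the infimum of the $\rho$ for which such a strategy exists.
We denote by $\rho(\G,T)$ the supremum of this ratio over all instances on $\G$ in all spaces $Y$, and by $\rho_2(\G,T)$ the supremum over Euclidean spaces only.
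\end{definition}

\begin{remark}
The mean of a randomized strategy is a deterministic strategy whose cost is at most the expected cost of the original.
Hence all our lower bounds also hold for randomized strategies against walks fixed in advance.
\end{remark}

\begin{problem}\label{problem}
Determine the growth of $\rho(\G,T)$ and $\rho_2(\G,T)$ in $T$, and find the graphs for which they stay bounded.
\end{problem}

Logarithms are to base two.
We set $E_0(x)=x$ and $E_{j+1}(x)=2^{E_j(x)}$, and we let $\log^*x$ be the least $j\ge0$ with $x\le E_j(1)$.
The complete directed graph on $m$ nodes, with self-loops, is denoted by $\K_m$.

\subsection{Connection to Parametrized Metrical Task Systems}

The closest earlier work is that of Bubeck and Rabani~\cite{BR}, who studied metrical task systems~\cite{BLS} with only $m$ possible requests.
They work on hierarchically separated trees, and their bounds depend on $m$, the number of points and the depth of the tree.
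Gan, Sun and Umboh~\cite{GSU} give improved algorithms and lower bounds for set requests in that model.
In particular, it is known from~\cite{BR} that a constant number of arbitrary sets in a metric space can rule out every constant ratio.

Our hard instances adapt two ideas of~\cite{BR}.
One is to name exponentially many requests by binary words over a small menu, and to iterate this over separated scales (their Lemma~17 and Section~4).
The other is to select a request by a number of repetitions, using two costs that vary geometrically in opposite directions (their Lemma~10).
We realize both with convex bodies, where the Player can interpolate between the intended positions.
Each scale of the first construction then lengthens the game only by roughly the ratio to be forced, and the second construction needs only two extra dimensions.
We are not aware of an earlier determination of the dependence on the horizon, or of an earlier $T^{o(1)}$ upper bound for menus of arbitrary fixed size, in either setting.

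\section{Optimal Competitive Ratios}\label{sec:ratios}

\subsection{Dependence on the Horizon}

We begin with an Opponent who may request the $m$ bodies in any order.

\begin{theorem}\label{thm:horizon}
There is an absolute constant $T_0$ such that the following holds.
Let $T\ge T_0$, let $3\le m\le T$, and put $\kappa=\log^*T-\log^*m$.
Then
\[
T^{1/(\kappa+20)}\le\rho_2(\K_m,T)\le\rho(\K_m,T)\le
\begin{cases}
T^{1/(\kappa-7)}, & \kappa\ge8,\\
2T, & \kappa\le 7.
\end{cases}
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{appdx:horizon}.
\end{proof}

Both bounds come from the same exchange between time and menu size.
At a target ratio $R$, shortening the horizon by a factor of about $R$ corresponds to exponentiating the size of the menu.
After about $\kappa$ such exchanges the menu is as large as the horizon, and it no longer restricts the Opponent.
This gives $T\approx R^{\kappa}$.

\subsection{Dependence on the Graph}

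\begin{definition}[wild graph]
A graph is \emph{wild} if it has a simple directed cycle with at least two nodes that misses some node of its own strongly connected component.
Otherwise it is \emph{tame}.
\end{definition}

For example, $\K_2$ and all directed cycles are tame, whereas $\K_3$ and the path $1\leftrightarrow2\leftrightarrow3$ are wild.
The next theorem answers Problem~\ref{problem}.

\begin{theorem}\label{thm:graph}
If $\G$ is tame and has $n$ strongly connected components, then $\rho(\G,T)\le 8n$ for all $T$.
If $\G$ is wild, then for all $T$ sufficiently large in terms of $|\V|$,
\[
T^{1/(\log^*T+18)}\le\rho_2(\G,T)\le\rho(\G,T)\le T^{1/(\log^*T-\log^*|\V|-7)}.
\]
The lower bound uses only three distinct bodies.
\end{theorem}
\begin{proof}
See Appendix~\ref{appdx:graph}.
\end{proof}

In particular, no graph has a ratio of intermediate order, such as $\log T$.

\subsection{Dependence on the Dimension}

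We now fix the space and let the horizon grow.
By \emph{classical CBC} in a normed space we mean chasing arbitrary finite sequences of nonempty closed convex sets, with no advance information.

\begin{theorem}\label{thm:dimension}
Let $\G$ be wild, let $\dim Y\ge3$, let $X\subset Y$ be a subspace of codimension two, and let $\rho\ge1$.
Suppose that every instance on $\G$ in $Y$ with three distinct bodies has a $\rho$-competitive strategy for every horizon.
Then classical CBC in $X$ has a $\rho$-competitive strategy.
\end{theorem}
\begin{proof}
See Appendix~\ref{appdx:dimension}.
\end{proof}

\begin{corollary}
There is an absolute constant $c>0$ such that, for every wild graph $\G$ and every normed space $Y$ of dimension $d\ge4$, the supremum of the ratio over all horizons and all instances on $\G$ in $Y$ with three distinct bodies lies between $c(d-2)$ and $d$.
\end{corollary}
\begin{proof}
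Classical CBC has a $d$-competitive strategy in every $d$-dimensional normed space~\cite{Sellke}.
In every normed space of dimension $d'\ge2$, every strategy for classical CBC has ratio at least $cd'$~\cite[Theorem~1]{Chr}.
Apply Theorem~\ref{thm:dimension} with $d'=d-2$.
\end{proof}

This corollary is the only place where we rely on earlier results about CBC.

\section{Algorithmic Solution}\label{sec:algorithm}

The algorithm is recursive, and the recursion passes from bodies to cost functions.

\subsection{Tasks and Anchors}

A \emph{task} is a lower semi-continuous function $f:\X\to[0,\infty]$ that is not identically infinite.
A body corresponds to the task that is zero on it and infinite elsewhere.
Given tasks $f_1,\ldots,f_\tau$, the \emph{service cost} of a trajectory $\y$ is $H(\y)=\sum_t f_t(\y_t)$.

\begin{definition}
Let $a,b>0$. An online algorithm is \emph{$(a,b)$-good for $(m,T)$} if, on every sequence of at most $T$ tasks of which at most $m$ are distinct, its trajectory $\x$ satisfies
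\[
H(\x)+L(\x)\le a\,H(\y)+b\,L(\y)
\]
for every trajectory $\y$ starting at $\x_0$.
\end{definition}

On bodies, such an algorithm is $b$-competitive.
The cost of serving $f$ by a round trip from $\z$ is
\begin{equation}\label{eqn:roundtrip}
\widetilde f(\z)=\min_{\x\in\X}\big\{f(\x)+2\norm{\x-\z}\big\},
\end{equation}
which is finite and $2$-Lipschitz.
Suppose the Player chooses \emph{anchors} $\z_0=\x_0,\z_1,\z_2,\ldots$ and plays a minimizer $\x_t$ for $\widetilde f_t(\z_t)$.
The triangle inequality gives
\begin{equation}\label{eqn:anchor}
H(\x)+L(\x)\le\sum_t\widetilde f_t(\z_t)+L(\z).
\end{equation}
Since $\widetilde f_t(\x_0)\le f_t(\y_t)+2L(\y)$, keeping the anchor at $\x_0$ is $(1,2T)$-good for $(m,T)$, whatever $m$ is.

\subsection{Compressing the Request Sequence}

By~\eqref{eqn:anchor}, the cost of using one anchor for a period of time is controlled by how often each task occurs, regardless of the order.
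We therefore report only rounded counts to a second algorithm, and let it choose the anchors.

Fix positive integers $B,s$ and a real number $g>1$ with $B\le g^s$.
For an integer $0\le n\le B$, let $\langle n\rangle$ be the least element of $\{0,g,g^2,\ldots,g^s\}$ that is at least $n$.
Then $n\le\langle n\rangle\le gn$.

\begin{algorithm}[ht]
\SetKwInput{KwInputs}{Inputs}
\KwInputs{Parameters $B,g,s$, and an online algorithm \textsc{Outer} started at $\x_0$;}
\For{$t=1,2,\ldots$}{
\lIf{$B$ divides $t-1$}{reset all counts $n(f)$ to zero}
Observe $f_t$ and increase $n(f_t)$ by one\;
\eIf{this increase changed $\langle n(f_t)\rangle$}{
Send the task $G_t=\sum_f\langle n(f)\rangle\,\widetilde f$ to \textsc{Outer}, and let $\z_t$ be its answer\;}{
Set $\z_t=\z_{t-1}$\;}
Move to a minimizer $\x_t$ for $\widetilde f_t(\z_t)$ in~\eqref{eqn:roundtrip}\;}
\caption{One Level of Compression}
\label{alg:compress}
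\end{algorithm}

\begin{lemma}\label{lmm:compress}
Let $m,J$ be positive integers and put $F=gms$.
If \textsc{Outer} is $(a,b)$-good for $\big((s+1)^m,\,msJ\big)$, then Algorithm~\ref{alg:compress} is $(Fa,\;b+2BFa)$-good for $(m,BJ)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appdx:compress}.
\end{proof}

\subsection{Performance Bounds}

When several levels are stacked, their block lengths $B$ multiply in the horizon, but they enter the ratio only through a sum.
This gives the following bound.

\begin{theorem}\label{thm:upper}
For all integers $m,T\ge2$ and $h\ge1$, there is a deterministic algorithm that is $(\rho,\rho)$-good for $(m,T)$ with
\[
\rho=E_{h+4}(m)\;T^{1/h}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{appdx:upper}.
\end{proof}

\begin{remark}
The algorithm needs neither the graph nor the bodies in advance.
At the precision of Theorem~\ref{thm:horizon}, the benefit of a menu comes entirely from the repetition of its bodies.
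The proof also uses no convexity, so Theorem~\ref{thm:upper} holds for task systems on every compact metric space.
\end{remark}

\section{Hard Instances}\label{sec:hard}

\subsection{A Tower of Cubes}

The classical Euclidean lower bound fixes the coordinates of a cube one at a time.
To force a ratio of order $R$, it needs a menu of $2R^2$ facets.
We name these facets by vertices of a much smaller cube, name the facets of that cube by vertices of a third, and so on.

Fix integers $R\ge2$ and $k\ge0$, and put
\begin{equation}\label{eqn:parameters}
d_0=R^2,\qquad d_{j+1}=\lceil\log(2d_j)\rceil,\qquad \beta=d_1d_2\cdots d_k,\qquad r=2\beta^2R,
\end{equation}
with $\beta=1$ if $k=0$.
The sequence $(d_j)$ is nonincreasing, and $d_j\ge3$ for all $j$.
We give $X=\R^{d_0}\times\cdots\times\R^{d_k}$ the Euclidean norm
\[
\norm{\xi}^2=\norm{\xi^0}_2^2+\sum_{j=1}^k\beta^2r^{-2j}\norm{\xi^j}_2^2 .
\]

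A \emph{literal} of level $j$ is a triple $\ell=(j,i,\sigma)$ with $1\le i\le d_j$ and $\sigma\in\{0,1\}$.
Its \emph{violation} is $\varphi_\ell(\xi)=|\xi^j_i-\sigma|$, which is affine on the unit cube.
For each $j<k$, fix an injection $\chi$ from the $2d_j$ literals of level $j$ into $\{0,1\}^{d_{j+1}}$.
The \emph{children} of such a literal $\ell$ are the literals $(j+1,i,\chi(\ell)_i)$ for $1\le i\le d_{j+1}$.
Define the polytope
\begin{equation}\label{eqn:D}
D=\Big\{\xi\in[0,1]^{d_0+\cdots+d_k}:\ \varphi_\ell(\xi)\le\sum_{\ell'\text{ child of }\ell}\varphi_{\ell'}(\xi)\ \text{ for all $\ell$ of level less than $k$}\Big\},
\end{equation}
and let $\xi_0=(\frac12,\ldots,\frac12)$.

Each literal is spelled as a word in the literals of level $k$.
If $\ell$ has level $k$, then $W(\ell)=\ell$.
Otherwise $W(\ell)$ consists of $r$ identical \emph{rounds}, each of which is the concatenation of the words of the children of $\ell$.
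For $\sigma\in\{0,1\}^{d_0}$, let
\[
W_\sigma=W(0,1,\sigma_1)\,W(0,2,\sigma_2)\cdots W(0,d_0,\sigma_{d_0})=(\ell_1,\ell_2,\ldots).
\]
This word has length $R^2\beta r^k$, and its alphabet has size $2d_k$.

\begin{lemma}\label{lmm:tower}
The construction has the following properties.
\begin{itemize}
\item[(i)] The point $\xi_0$ is interior to $D$, and every violation of level $k$ vanishes somewhere on $D$.
\item[(ii)] For every $\sigma$, there is a trajectory in $D$ from $\xi_0$, of length at most $2R$, with $\varphi_{\ell_t}(\xi_t)=0$ for all $t$.
\item[(iii)] Let $\xi_t\in D$ be arbitrary answers to the letters of $W_\sigma$.
Suppose that, for each $i$, the violation of $(0,i,\sigma_i)$ is at least $1/2$ at the position held just before $W(0,i,\sigma_i)$ begins.
Then
\[
2L(\xi)+r^{-k}\sum_t\varphi_{\ell_t}(\xi_t)\ge R^2/2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{appdx:tower}.
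\end{proof}

The violations of $(0,i,0)$ and $(0,i,1)$ sum to one.
An Opponent who chooses each $\sigma_i$ after seeing the current position can therefore always meet the hypothesis of (iii).

\subsection{Reduction to Three Bodies}

Binary names cannot shrink the alphabet below six letters.
The next construction reduces any finite alphabet to three bodies, and it runs on any wild graph.

Let $X$ be any normed space, and let $Y=X\oplus\R\e_1\oplus\R\e_2$ carry a norm that extends the norm of $X$, with $\norm{\e_1}=\norm{\e_2}=1$.
We write $(\xi,u,v)$ for $\xi+u\e_1+v\e_2$.
Let $D\subset X$ be solid, compact and convex, and let $\varphi_1,\ldots,\varphi_N:D\to[0,1]$ be convex and continuous.
For $p>0$ and an integer $\theta\ge2$, put $\X=D\times[-p/\theta,\,p/\theta]^2$ and
\begin{align*}
\bA&=\big\{(\xi,u,v)\in\X:\ u,v\ge0,\ \ \theta^{N+s}u+\theta^{N-s}v\ge p\,\varphi_s(\xi)\ \text{ for } s=1,\ldots,N\big\},\\
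\bB&=\{(\xi,u,v)\in\X:\ u\le0\},\qquad\qquad
\bC=\{(\xi,u,v)\in\X:\ v\le0\}.
\end{align*}
These three sets are compact and convex.
They are also solid, since $\bA$ contains all points of $\X$ with $u\ge p/(2\theta)$ and $v\ge0$.
The Opponent selects the $s$-th inequality by requesting $\bB$ about $\theta^{N+s}$ times and $\bC$ exactly $\theta^{N-s}$ times.

\begin{lemma}\label{lmm:three}
Let $\G$ be wild.
One can assign $\bA,\bB,\bC$ to its nodes and find walks $w_1,\ldots,w_N$, each of length at most $2|\V|\theta^{2N}$, such that every concatenation of them is a walk and the following hold.
\begin{itemize}
\item[(i)] If $\varphi_s(\xi)=0$, then $w_s$ can be served along a path of length at most $10p/\theta$ that starts and ends at $(\xi,0,0)$.
\item[(ii)] Among the answers of any trajectory serving $w_s$ there is a point $(\xi,u,v)$ such that $p\,\varphi_s(\xi)$ is at most the sum of the total variations of the coordinates $u$ and $v$ during $w_s$.
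\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{appdx:three}.
\end{proof}

We call the first point as in (ii) the \emph{marked point} of $w_s$.
It is determined as soon as $w_s$ has been served.

\section{Conclusion}\label{sec:conclusion}

We have measured the worth of a finite menu in competitive convex body chasing with norm costs and unconstrained movement.
On a tame graph, the ratio is bounded independently of the dimension and the horizon.
On a wild graph, the dimension-free ratio is $T^{1/(\log^*T+O(1))}$, and over unbounded horizons the ratio in dimension $d$ is $\Theta(d)$, as for arbitrary requests.
These results are asymptotic: the constants in Theorem~\ref{thm:upper} are towers of exponentials, and the horizons used in Theorem~\ref{thm:dimension} are very long.
It remains to find the shortest horizon at which three bodies force a Euclidean ratio of order $d$, and to understand how the reachability constraints of~\cite{GPST} change the classification of graphs.

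\appendix

\section{Proof of Lemma~\ref{lmm:compress}}\label{appdx:compress}

\begin{proof}
The resets divide time into at most $J$ \emph{blocks} of at most $B$ steps.
Call $t$ an \emph{update} if a task $G_t$ is sent at time $t$.
The first step of each block is an update.
Each rounded count increases at most $s$ times within a block, so a block contains at most $ms$ updates.
Every $G_t$ is determined by at most $m$ rounded counts, each of which has $s+1$ possible values.
Thus \textsc{Outer} receives at most $msJ$ tasks, of which at most $(s+1)^m$ are distinct, and its guarantee applies.

Consider an update $t$, together with the steps that follow it before the next update.
These steps lie in one block, and they share the anchor $\z_t$ and the same rounded counts.
A task $f$ occurs among them at most $\langle n(f)\rangle$ times.
Their contribution to the sum in~\eqref{eqn:anchor} is therefore at most $G_t(\z_t)$.
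It follows that
\begin{equation}\label{eqn:inner-outer}
H(\x)+L(\x)\le\sum_{t\text{ update}}G_t(\z_t)+L(\z),
\end{equation}
and the right side is the total cost of \textsc{Outer}.

Now let $\y$ be any trajectory from $\x_0$.
For a block $I$, let $\y_I$ be the position of $\y$ just before $I$, and let $H_I$ and $L_I$ be the service cost and the movement of $\y$ during $I$.
We compare \textsc{Outer} with the trajectory that answers all updates in $I$ with $\y_I$.
That trajectory starts at $\x_0$ and has length at most $L(\y)$.
For an update $t\in I$, the inequality $\langle n\rangle\le gn$ gives
\[
G_t(\y_I)\le g\sum_{t'\in I}\widetilde f_{t'}(\y_I)
\le g\sum_{t'\in I}\big(f_{t'}(\y_{t'})+2\norm{\y_{t'}-\y_I}\big)
\le g\,(H_I+2BL_I).
\]
There are at most $ms$ updates per block, so the service cost of this trajectory is at most $F\big(H(\y)+2BL(\y)\big)$.
Consequently, the right side of~\eqref{eqn:inner-outer} is at most $aF\big(H(\y)+2BL(\y)\big)+bL(\y)$.
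\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{appdx:upper}

\begin{proof}
Put $k=h+2$ and $R=\lceil T^{1/h}\rceil\ge2$.
Let $m_1=m$, and for $j=1,\ldots,k$ define
\[
s_j=2^j,\qquad g_j=R^{2^{-j}},\qquad B_j=\lceil R/g_j^2\rceil,\qquad q_j=m_js_j,\qquad m_{j+1}=(s_j+1)^{m_j}.
\]
Since $1\le R/g_j^2\le R$, we have $B_j\le R=g_j^{s_j}$ and $B_j\le2R/g_j^2$.
For $j=1,\ldots,k+1$, let
\[
T_j=\prod_{i<j}q_i\ \prod_{j\le i\le k}B_i,
\]
and write $P=T_{k+1}=q_1\cdots q_k$.
For $j\le k$, the quotient $T_j/B_j=T_{j+1}/q_j$ is an integer.
Also $T_1\ge R^{k-2}\ge T$, because $\sum_{j\ge1}2^{1-j}=2$.

We start from the fixed-anchor algorithm, which is $(a_{k+1},b_{k+1})$-good for $(m_{k+1},T_{k+1})$ with $a_{k+1}=1$ and $b_{k+1}=2P$.
Applying Lemma~\ref{lmm:compress} for $j=k,k-1,\ldots,1$ gives algorithms that are $(a_j,b_j)$-good for $(m_j,T_j)$, where
\[
a_j=g_jq_ja_{j+1},\qquad b_j=b_{j+1}+2B_ja_j .
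\]
Since $\prod_{i\ge j}g_i\le g_j^2$, we have $a_j\le Pg_j^2$, and hence $B_ja_j\le2RP$.
Therefore $a_1\le RP$ and $b_1\le2P+4kRP\le5kRP$.
Both are at most $10kP\,T^{1/h}$.

It remains to show that $10kP\le E_{k+2}(m)$.
We have $s_j\le m_j$ for all $j$, because $m_1\ge2$ and $m_{j+1}\ge(2^j+1)^2$.
Put $M_j=4m_j^2$.
As $k\ge3$, we have $10k\le4^k$, so $10kP\le M_1\cdots M_k$.
Moreover $M_1\le E_2(m)$, and $s_j+1\le2^{m_j}$ gives
\[
M_{j+1}\le2^{2m_j^2+2}\le2^{M_j}.
\]
Thus $M_j\le E_{j+1}(m)$.
Finally, $\prod_{j=1}^kE_{j+1}(m)\le E_{k+2}(m)$ by induction on $k$, since $x^2\le2^x$ for $x\ge4$.
\end{proof}

\section{Proof of Lemma~\ref{lmm:tower}}\label{appdx:tower}

\begin{proof}
(i) At $\xi_0$, each inequality in~\eqref{eqn:D} has left side $1/2$ and right side at least $3/2$.
Hence $\xi_0$ is interior.
If one coordinate of level $k$ is changed to $0$ or $1$, the left sides are unchanged and the right sides remain at least $1$.
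The new point thus lies in $D$.

For the other two parts, view the recursive expansion of $W_\sigma$ as a forest.
Each node of depth $j$ is an \emph{occurrence} of a literal of level $j$, and we identify it with the interval of times that it spans.
The occurrences of level $j$ partition the time steps, and there are $n_j=R^2r^jd_1\cdots d_j$ of them.

(ii) At time $t$, let $\ell^{(0)},\ldots,\ell^{(k)}=\ell_t$ be the literals whose occurrences contain $t$.
Set $\xi_t^0=\sigma$ and $\xi_t^{j+1}=\chi(\ell^{(j)})$ for $j<k$.
Every $\ell^{(j)}$ then has violation zero at $\xi_t$.
In particular, the inequality in~\eqref{eqn:D} holds for $\ell^{(j)}$ when $j<k$.
For any other literal $\ell$ of level $j<k$, the right side equals $\norm{\chi(\ell^{(j)})-\chi(\ell)}_1\ge1$, so its inequality holds as well.
Hence $\xi_t\in D$.

The component $\xi^0$ moves once, by $R/2$.
For $j\ge1$, the component $\xi^j$ moves at most $n_{j-1}$ times, each time at a cost of at most $\beta r^{-j}d_j$.
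The total length is at most
\[
\frac R2+\frac{R^2\beta}{r}\sum_{j=1}^kd_1\cdots d_j\le\frac R2+\frac{2R^2\beta^2}{r}\le2R .
\]

(iii) For an occurrence $I$ of a literal $\ell$, let $\nu(I)=\min_{t\in I}\varphi_\ell(\xi_t)$.
Let $V_j$ be the sum of $\nu(I)$ over all occurrences of level $j$, so that $V_k=\sum_t\varphi_{\ell_t}(\xi_t)$.
Put $S_j=\sum_t\Vert\xi^j_t-\xi^j_{t-1}\Vert_1$.

Fix an occurrence $I$ of a literal $\ell$ of level $j<k$, and fix one of its $r$ rounds.
The round contains one occurrence $I_{\ell'}$ of each child $\ell'$.
If $t$ is the first time of the round, then $\xi_t\in D$ gives
\[
\nu(I)\le\varphi_\ell(\xi_t)\le\sum_{\ell'}\varphi_{\ell'}(\xi_t)\le\sum_{\ell'}\big(\nu(I_{\ell'})+\mathrm{var}(\ell')\big),
\]
where $\mathrm{var}(\ell')$ is the total variation of the coordinate of $\ell'$ within the round.
Different children use different coordinates, and the rounds of a given level are disjoint.
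Summing over all of them, we obtain $rV_j\le V_{j+1}+S_{j+1}$.
Consequently,
\[
V_0\le r^{-k}V_k+\sum_{j=1}^kr^{-j}S_j .
\]
Every $\zeta\in X$ satisfies $r^{-j}\Vert\zeta^j\Vert_1\le(d_j/\beta)\norm{\zeta}$ for $j\ge1$, and $d_1+\cdots+d_k\le\beta$.
It follows that
\begin{equation}\label{eqn:V0}
V_0\le r^{-k}V_k+L(\xi).
\end{equation}

Finally, let $I$ be an occurrence of level $0$.
Its violation is $1$-Lipschitz, is at least $1/2$ just before $I$, and equals $\nu(I)$ at some time in $I$.
The moves made at the times in $I$ therefore have total length at least $1/2-\nu(I)$.
Summing over these $R^2$ occurrences gives $L(\xi)\ge R^2/2-V_0$.
Together with~\eqref{eqn:V0}, this proves the claim.
\end{proof}

\section{Proof of Lemma~\ref{lmm:three}}\label{appdx:three}

\begin{proof}
Take a simple cycle with at least two nodes, a node $i_B$ on it, and a node $i_C$ that lies off the cycle but in the same strongly connected component.
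Assign $\bB$ to $i_B$, $\bC$ to $i_C$, and $\bA$ to every other node.

We use two closed walks based at $i_B$, each written without its initial node.
The walk $\alpha$ goes once around the cycle.
It has length at most $|\V|$, and it requests $\bA$ one or more times and then $\bB$ once.
The walk $\gamma$ follows a shortest path to $i_C$ and a shortest path back.
It has length at most $2|\V|$, and it requests each of $\bB$ and $\bC$ exactly once.
Define
\[
w_s=\big(\alpha^{\theta^{2s}}\gamma\big)^{\theta^{N-s}},
\]
where powers denote repetition.
These walks can be concatenated freely, and the length of $w_s$ is at most $\theta^{N-s}(\theta^{2s}+2)|\V|\le2|\V|\theta^{2N}$.

(i) Put $u_s=p\,\theta^{-(N+s+1)}$ and $v_s=p\,\theta^{-(N-s+1)}$, both of which lie in $[0,p/\theta]$.
For $s'>s$ we have $\theta^{N+s'}u_s\ge p$, and for $s'<s$ we have $\theta^{N-s'}v_s\ge p$.
Since $\varphi_{s'}\le1$ and $\varphi_s(\xi)=0$, the point $(\xi,u_s,v_s)$ lies in $\bA$.
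Move to this point, serve each $\bB$ by a round trip to $(\xi,0,v_s)$, serve each $\bC$ by a round trip to $(\xi,u_s,0)$, and finally return to $(\xi,0,0)$.
The walk $w_s$ requests $\bB$ at most $2\theta^{N+s}$ times and $\bC$ exactly $\theta^{N-s}$ times.
The length of the path is thus at most
\[
2(u_s+v_s)+4\theta^{N+s}u_s+2\theta^{N-s}v_s\le10p/\theta .
\]

(ii) Consider one copy of $\alpha^{\theta^{2s}}\gamma$.
Each copy of $\alpha$ ends with a step from $\bA$ to $\bB$.
Among the $\theta^{2s}$ starting points of these steps, let $(\xi,u,v)\in\bA$ have the least second coordinate.
Each of these steps changes the second coordinate by at least $u$.
The body $\bC$ is requested afterwards, so the third coordinate varies by at least $v$.
The sum of the two variations within this copy is therefore at least
\[
\theta^{2s}u+v=\theta^{s-N}\big(\theta^{N+s}u+\theta^{N-s}v\big)\ge\theta^{s-N}p\,\varphi_s(\xi).
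\]
Sum over the $\theta^{N-s}$ copies, and take the answer at which $\varphi_s$ is smallest.
\end{proof}

\section{Proof of Theorem~\ref{thm:horizon}}\label{appdx:horizon}

\begin{proof}
Write $\lambda=\log^*T$ and $\mu=\log^*m$, so that $\kappa=\lambda-\mu$.

\emph{Upper bound.}
The fixed-anchor algorithm gives the bound $2T$.
Suppose that $\kappa\ge8$, and put $h=\kappa-6$.
Since $m\le E_\mu(1)$ and $T>E_{\lambda-1}(1)$, we have
\[
E_{h+4}(m)\le E_{\lambda-2}(1)<\log T .
\]
Let $\omega=\log\log T$.
As $\lambda\ge8$, we have $\omega>E_{\lambda-3}(1)\ge\max\{\lambda,16\}$.
Hence $h(h-1)\omega\le\omega^3\le2^\omega=\log T$, which means that $\log T\le T^{1/(h(h-1))}$.
Theorem~\ref{thm:upper} now gives
\[
\rho(\K_m,T)\le T^{1/h}\log T\le T^{1/(h-1)}=T^{1/(\kappa-7)}.
\]

\emph{Lower bound.}
We use the tower of cubes with
\begin{equation}\label{eqn:choice}
R=\big\lceil24\,T^{1/(\kappa+20)}\big\rceil,\qquad k=\min\big\{j\ge0:\ 2d_j\le\max\{m,6\}\big\},
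\end{equation}
and we put $Z=(10\beta^2R)^{k+14}$.
By Lemma~\ref{lmm:counting} below, $Z\le T^{1-2/(\lambda+20)}$ for large $T$.
Against any strategy, we shall find a walk $w$ of length at most $T$ with $L(\x)\ge R^2/8$ and $\opt(w)\le3R$.
This forces a ratio of at least $R/24\ge T^{1/(\kappa+20)}$.

\emph{Case 1: $m\ge6$.}
Take $\X=D$ and $\x_0=\xi_0$.
For each of the $2d_k\le m$ literals $\ell$ of level $k$, assign to one node the body
\[
\big\{\xi\in D:\ \varphi_\ell(\xi)\le1/(R^2\beta)\big\},
\]
and assign $D$ to any remaining nodes.
These bodies are solid by Lemma~\ref{lmm:tower}(i).
The Opponent plays $W_\sigma$, choosing $\sigma$ as in Lemma~\ref{lmm:tower}(iii).
This walk has length $R^2\beta r^k\le Z\le T$, and its optimal cost is at most $2R$ by Lemma~\ref{lmm:tower}(ii).
Part (iii) gives $2L(\x)+1\ge R^2/2$, and hence $L(\x)\ge R^2/8$.

\emph{Case 2: $3\le m\le5$.}
Here $2d_k=6$.
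We give the argument for an arbitrary wild graph $\G$ with $|\V|\le T^{2/(\lambda+20)}$, which includes $\K_m$ when $T$ is large.
Let $Y$ be the orthogonal sum of $X$ and $\R^2$.
Apply Lemma~\ref{lmm:three} to $D$ and the $N=6$ violations of level $k$, with
\[
p=r^{-k},\qquad\theta=10\beta R,\qquad \x_0=(\xi_0,0,0).
\]
The Opponent replaces each letter $\ell_t$ of $W_\sigma$ by the corresponding walk, and lets $\xi_t\in D$ be the $X$-component of its marked point.
It chooses $\sigma$ as in Lemma~\ref{lmm:tower}(iii) for the sequence $(\xi_t)$.
The resulting walk $w$ has length at most
\[
R^2\beta\,(2\beta^2R)^k\cdot2|\V|(10\beta R)^{12}\le|\V|\,Z\le T .
\]
Inserting the paths of Lemma~\ref{lmm:three}(i) into the trajectory of Lemma~\ref{lmm:tower}(ii) shows that
\[
\opt(w)\le2R+R^2\beta r^k\cdot10p/\theta=3R .
\]
On the other hand, $(\xi_t)$ is the orthogonal projection of a subsequence of the Player's trajectory, so $L(\xi)\le L(\x)$.
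Each of the coordinates $u$ and $v$ has total variation at most $L(\x)$, so Lemma~\ref{lmm:three}(ii) gives $r^{-k}\sum_t\varphi_{\ell_t}(\xi_t)\le2L(\x)$.
Lemma~\ref{lmm:tower}(iii) then yields $4L(\x)\ge R^2/2$, as required.
\end{proof}

\subsection{Supporting Results for Theorem~\ref{thm:horizon}}

\begin{lemma}\label{lmm:counting}
If $T$ exceeds an absolute constant and $3\le m\le T$, then the parameters in~\eqref{eqn:choice} satisfy $k\le\min\{\lambda,\kappa+3\}$ and $Z\le T^{1-2/(\lambda+20)}$.
\end{lemma}

\begin{proof}
We have $R\le25\,T^{1/(\kappa+20)}\le25\,T^{1/20}$.
For large $T$, it follows that $d_0=R^2\le T\le E_\lambda(1)$.
If $d_j\le2E_i(1)$ with $i\ge2$, then $d_{j+1}\le E_{i-1}(1)+2\le2E_{i-1}(1)$.
By induction,
\[
d_j\le2E_{\lambda-j}(1),\qquad 0\le j\le\lambda-1 .
\]
In particular $d_{\lambda-1}\le4$ and $d_\lambda=3$, so $k\le\lambda$.
If $\mu\le3$, this already gives $k\le\kappa+3$.
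If $\mu\ge4$, then $E_{\mu-2}(1)\ge4$, and therefore
\[
2d_{\kappa+2}\le4E_{\mu-2}(1)\le E_{\mu-1}(1)<m .
\]
In that case $k\le\kappa+2$.

For $j\ge1$ we have $d_j\le d_1\le2\log T$, so $\beta\le(2\log T)^\lambda$.
Consequently,
\[
Z\le\big(250\,(2\log T)^{2\lambda}\big)^{\lambda+14}\;T^{(\kappa+17)/(\kappa+20)} .
\]
The logarithm of the first factor is $O(\lambda^2\log\log T)$, so that factor is at most $T^{1/(\lambda+20)}$ once $T$ exceeds an absolute constant.
The second factor is at most $T^{1-3/(\lambda+20)}$, because $\kappa\le\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:graph}}\label{appdx:graph}

\begin{proof}
Suppose first that $\G$ is wild.
The upper bound follows from Theorem~\ref{thm:horizon}, since $\rho(\G,T)\le\rho(\K_{|\V|},T)$.
The lower bound is Case~2 of Appendix~\ref{appdx:horizon} with $m=3$, for which $\kappa=\log^*T-2$.

Now suppose that $\G$ is tame.
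A strongly connected component with at least two nodes contains a simple cycle with at least two nodes, and this cycle must pass through the whole component.
Any further edge within the component, other than a self-loop, would close a shorter cycle, so there is none.
The Player stays put whenever the Opponent takes a self-loop, and we ignore these steps.
Once the Opponent enters a component, its requests there form a prefix of a known sequence of at most $T$ bodies.

For such a sequence we use the standard doubling method.
Let $o(t)$ be the least cost of serving its first $t$ bodies from $\x_0$.
This is nondecreasing in $t$.
If those bodies are requested during $w$, then $o(t)\le\opt(w)$ by the triangle inequality.
For each integer $j$, fix an optimal trajectory $P_j$ for the longest prefix whose cost is at most $2^j$.
The Player answers the $t$-th request with $\x_0$ if $o(t)=0$.
Otherwise it answers with the $t$-th point of $P_j$, where $j=\lceil\log o(t)\rceil$.

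To bound the cost, route the Player through $\x_0$ whenever $j$ or the component changes.
Within a component, each value of $j$ is used on a single interval of time.
It costs at most $2\cdot2^j$, including the trips from and to $\x_0$.
The largest value used satisfies $2^j\le2\,\opt(w)$, so the component costs at most $8\,\opt(w)$.
A walk enters each component at most once, which gives the bound $8n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dimension}}\label{appdx:dimension}

\begin{proof}
By translation, we may assume that classical CBC in $X$ starts at the origin.
Choose unit vectors $\e_1,\e_2$ with $Y=X\oplus\R\e_1\oplus\R\e_2$.
Choose $\Gamma$ such that $|u|+|v|\le\Gamma\norm{(\xi,u,v)}$ on $Y$.

\emph{Finitely many sequences.}
Let $\Sigma$ be a finite set of request sequences in $X$ that is closed under taking nonempty prefixes, and let $0<\varepsilon\le1$.
We construct an online strategy whose cost is at most $\rho\,\opt(\varsigma)+\varepsilon$ on every $\varsigma\in\Sigma$.

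Let $K_1,\ldots,K_N$ be the sets that occur in $\Sigma$, and let $n$ be the greatest length of a sequence in $\Sigma$.
Let $D\subset X$ be a closed ball about the origin, of diameter $\Delta>0$, that contains an optimal trajectory for each $\varsigma\in\Sigma$.
Every $K_s$ meets $D$, so the convex function $\varphi_s=\mathrm{dist}(\cdot,K_s)/\Delta$ maps $D$ into $[0,1]$.
Apply Lemma~\ref{lmm:three} with $\x_0=0$ and with parameters $p,\theta$ to be chosen.
By hypothesis, the resulting instance has a $\rho$-competitive strategy for the horizon $2n|\V|\theta^{2N}$.

When $K_s$ is requested, we feed $w_s$ to this strategy, take the marked point $(\xi,u,v)$, and answer with a point of $K_s$ nearest to $\xi$.
This rule is online.
Fix $\varsigma\in\Sigma$, and let $\Lambda$ be the cost of the simulated strategy on the corresponding walk.
Lemma~\ref{lmm:three}(i) gives
\[
\Lambda\le\rho\big(\opt(\varsigma)+10np/\theta\big).
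\]
Each of our answers lies within $2p/\theta+\Delta\varphi_s(\xi)$ of its marked point.
By Lemma~\ref{lmm:three}(ii), the values $\varphi_s(\xi)$ at the marked points sum to at most $\Gamma\Lambda/p$.
The marked points form a subsequence of the simulated trajectory, so our cost is at most
\[
\Lambda+2\Big(\frac{2np}{\theta}+\frac{\Delta\Gamma\Lambda}{p}\Big)
\le\Big(1+\frac{2\Delta\Gamma}{p}\Big)\rho\Big(\opt(\varsigma)+\frac{10np}{\theta}\Big)+\frac{4np}{\theta}.
\]
Taking first $p$ and then $\theta$ large makes this at most $\rho\,\opt(\varsigma)+\varepsilon$ for all $\varsigma\in\Sigma$.

\emph{All sequences.}
For each nonempty finite request sequence $\varsigma$, let $C_\varsigma$ be the intersection of its last set with the closed ball of radius $\rho\,\opt(\varsigma)+1$ about the origin.
This set is nonempty and compact.
By Tychonoff's theorem, the product $\prod_\varsigma C_\varsigma$ is compact, and each of its elements is an online strategy.

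For fixed $\varsigma$ and $\varepsilon\in(0,1]$, the strategies whose cost on $\varsigma$ is at most $\rho\,\opt(\varsigma)+\varepsilon$ form a closed subset of this product.
The strategy constructed above answers each $\varsigma\in\Sigma$ inside $C_\varsigma$, since the norm of an answer is at most the cost incurred so far.
Extending it arbitrarily to the other sequences shows that any finitely many of these closed sets intersect.
Hence they all have a common element, which is a $\rho$-competitive strategy for classical CBC in $X$.
\end{proof}

\end{document}
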